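# Hardness of Properly Learning Poisson Multinomial Distributions via Fractional Circulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the law of an unordered batch of $n$ independent, differently distributed symbols from an alphabet of size $k$. Such a law is called a Poisson multinomial distribution (PMD). Polynomially many samples are known to suffice, and it has been open since 2016 whether polynomial time does. We give a negative answer for proper learners, which must return a PMD. Unless NP = RP, no polynomial-time proper learner reaches total variation distance even $1-\exp(-k^{1-\gamma})$, for any fixed $\gamma\in(0,1)$. This remains true if every summand takes only two values and the learner may return a mixture of PMDs. It follows that approximate maximum likelihood estimation is hard for well-specified data, and that testing membership in the class is hard. Under the subexponential learning with errors assumption, the lower bound becomes $\exp(k^{\Omega(1)})$. The proofs construct PMDs that can be sampled without knowing their parameters. The question for improper learners remains open.

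## 1 Introduction

Let $P=(p_{ia})$ be a row-stochastic $n\times k$ matrix, and let $Z_1,\dots,Z_n$ be independent with $\mathbb P(Z_i=a)=p_{ia}$. Suppose that the order of the batch $(Z_1,\dots,Z_n)$ is lost, so that only its histogram is observed. The law of the histogram is the $(n,k)$-Poisson multinomial distribution
$$
\mathrm{PMD}(P)(x)=\frac{\operatorname{per}P[x]}{x_1!\cdots x_k!},\qquad x\in\mathbb N_0^k,\quad \sum_a x_a=n,
$$
where $P[x]$ contains $x_a$ copies of the $a$-th column of $P$. This is the likelihood of aggregated categorical data, for instance in ecological inference [16]. For a given $P$, it can be approximated in polynomial time [13]. We consider the converse task of fitting $P$ to independent histograms.

**Learning algorithms.** For $k=2$, efficient learning in total variation distance goes back to [6]. For general $k$, Daskalakis, Kamath and Tzamos [7] reach accuracy $\varepsilon$ with $\mathrm{poly}(k/\varepsilon)$ samples, but in exponential time. The algorithms in [5, 9] run in time polynomial in $1/\varepsilon$ for fixed $k$, and at least exponential in $k$. Daskalakis, De, Kamath and Tzamos [5] asked whether sample size and running time can both be polynomial in $k$ and $1/\varepsilon$. The lower bounds on cover sizes in [5, 9] only concern algorithms that enumerate a cover. We are not aware of an earlier computational lower bound for the problem.

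**Proper learning.** A learner is proper if its hypothesis is again a PMD. This includes every method that fits the matrix $P$, such as maximum likelihood, EM or moment matching. For $k=2$, Diakonikolas, Kane and Stewart [10] gave a proper learner with running time $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$, and pointed out how little is known about the complexity of proper distribution learning. For general $k$, selection from a grid of matrices is proper and uses $\mathrm{poly}(n,k,1/\varepsilon)$ samples, but takes exponential time. We rule out efficient algorithms even for the following weak goal.

**Definition 1 (Weak proper learner).** Fix $\gamma\in(0,1)$. A *$\gamma$-weak proper learner* is a randomized algorithm that receives $n$, $k$ and independent samples from an $(n,k)$-PMD $\mu$. It returns a list of rational stochastic matrices such that, with probability at least $2/3$, some mixture $\rho$ of their PMDs satisfies
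$$
\mathrm{TV}(\rho,\mu)\le 1-\exp(-k^{1-\gamma}).
$$
The guarantee is only required if $k$ is large, $n\le k^{1+\gamma}$, and $\mu$ has a matrix with at most two nonzero entries per row.

Our main result, Theorem 13, states that such a learner cannot run in polynomial time unless NP = RP. This settles the question of [5] for proper learners. Hardness of likelihood maximization on worst-case data is known for other models, see [12, 20]. A learner, however, only has to succeed on data from the model. Our reduction must therefore sample from a PMD whose parameters it cannot find.

**Fractional circulations.** A row with two nonzero entries is a randomly oriented edge on the alphabet. The histogram is then the boundary of a random integer flow. If the flows have large variance, shifting their means by a real circulation around a *short* cycle leaves the law of the histogram almost unchanged. Around a *long* cycle, the shift is visible modulo one. A sampler can thus route a given circulation along any convenient long cycle. A PMD is more restricted, since on some edges the first four moments force the mean flow to be an integer. We build a graph in which routing the circulation through the remaining edges amounts to solving a system $M\alpha\equiv\beta \pmod 1$.

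**Outline of the paper.** Section 2 fixes the notation. In Section 3, we construct the network and show how to sample from it when only $M$ and $\beta$ are known. Section 4 shows that every PMD close to this law reveals an approximate solution $\alpha$, and extends this to weak accuracy. The hardness results follow in Section 5. Section 6 discusses what remains open, and Appendix A contains the proof of an auxiliary NP-hardness result.

## 2 Notation

We write $[k]:=\{1,\dots,k\}$. The letter $C$ denotes absolute constants that may change from line to line. For $t\in\mathbb R$, let $\|t\|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. For vectors, we take the maximum over the coordinates.

For laws on $\mathbb Z^d$, we set $\mathrm{TV}(\mu,\nu):=\frac12\|\mu-\nu\|_1$ and $\hat\mu(\theta):=\sum_x\mu(x)\mathrm e^{\mathrm i\langle\theta,x\rangle}$. Total variation does not increase under maps and is subadditive over independent components. If $\mu$ and $\nu$ are supported on a common set of $N$ points, then the Cauchy–Schwarz inequality and Parseval's identity give
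$$
\mathrm{TV}(\mu,\nu)\le\tfrac12\sqrt N\,\|\hat\mu-\hat\nu\|_\infty. \tag{1}
$$

A *Bernoulli sum of radius $h$* is the law of $-h+\xi_1+\dots+\xi_{2h}$ with independent Bernoulli variables $\xi_i$. The parameters $0$ and $1$ are allowed, so the radius can always be increased.

Let $(V,E)$ be a directed graph with unit vectors $\mathbf u_a$, $a\in V$. The boundary operator $\partial:\mathbb R^E\to\mathbb R^V$ maps the edge $e=(a,b)$ to $\mathbf u_b-\mathbf u_a$. Its adjoint is $(\nabla\theta)_e=\theta_b-\theta_a$. We identify a closed walk with the vector in $\mathbb Z^E$ that counts its signed edge traversals. This vector has boundary zero.

## 3 Flow networks

This section constructs the hard distributions. Subsection 3.1 introduces binomial laws with a non-integer center. In Subsection 3.2, we place them on a graph that encodes an integer matrix.

### 3.1 Shifted binomials

Fix an integer $S\ge2$. Cauchy's beta integral [17, (5.12.5)] states for $x\in\mathbb R$ that
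$$
b(x):=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{2S}(\theta/2)\,\mathrm e^{-\mathrm ix\theta}\,\mathrm d\theta=\frac{4^{-S}\,(2S)!}{\Gamma(S+1+x)\,\Gamma(S+1-x)}.
$$
For $t\in\mathbb R$, let $B_t$ be the law on $\{j\in\mathbb Z:|j-t|<S+1\}$ with weights proportional to $b(j-t)>0$. Since $b(x+1)/b(x)=(S-x)/(S+1+x)$, its probabilities can be computed in polynomial time for rational $t$.

**Lemma 2.** *The laws $B_t$ have the following properties.*

i) *$B_0$ is the Bernoulli sum of radius $S$ with all parameters $1/2$. If $J\sim B_t$, then $J+1\sim B_{t+1}$ and $-J\sim B_{-t}$.*

ii) *For $|\theta|\le\pi$, we have $|\hat B_t(\theta)-\mathrm e^{\mathrm it\theta}\cos^{2S}(\theta/2)|\le2\cdot4^{-S}$.*

iii) *We have $\mathrm{TV}(B_t,B_{t'})\le CS\,(|t-t'|+4^{-S})$.*

*Proof.* Part i) is immediate from the formula for $b$.

ii) For $|x|=S+y$ with $y\ge1$, the reflection formula gives
$$
|b(x)|\le\frac{4^{-S}\,(2S)!}{\pi\,y(y+1)\cdots(y+2S)}\le\frac{4^{-S}}{\pi\,y(y+1)}.
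$$
Hence $\sum_{|j-t|\ge S+1}|b(j-t)|\le4^{-S}$. The function $\mathrm e^{\mathrm it\theta}\cos^{2S}(\theta/2)$ vanishes at $\pm\pi$ and has the summable Fourier coefficients $b(j-t)$. It therefore equals $\sum_jb(j-t)\mathrm e^{\mathrm ij\theta}$ on $[-\pi,\pi]$, and in particular the coefficients sum to one. Removing the tail and normalizing changes them by at most $2\cdot4^{-S}$ in $\ell^1$.

iii) We may assume $|t-t'|\le1$, and then ii) and (1) apply. ∎

A real circulation around a cycle of length four is almost invisible.

**Lemma 3.** *For $t\in\mathbb R^4$, let $q_t$ be the law of $(J_{s-1}-J_s)_{s\in\mathbb Z/4}$ with independent $J_s\sim B_{t_s}$. Then, for all $u\in\mathbb R$,*
$$
\mathrm{TV}(q_t,q_{t+u(1,1,1,1)})\le CS^2\,2^{-S}.
$$

*Proof.* Under both laws, the $s$-th coordinate has distance less than $2S+2$ from $t_{s-1}-t_s$. They are thus supported on a common set of at most $(4S+4)^4$ points.

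For $\theta\in\mathbb R^4$, choose $\phi_s\in[-\pi,\pi]$ congruent to $\theta_{s+1}-\theta_s$ modulo $2\pi$. By Lemma 2 ii), the two Fourier transforms at $\theta$ differ by at most
$$
16\cdot4^{-S}+\big|\mathrm e^{\mathrm iu\sum_s\phi_s}-1\big|\prod_s\cos^{2S}(\phi_s/2).
$$
The sum $\sum_s\phi_s$ lies in $2\pi\mathbb Z$, so it vanishes if all $|\phi_s|<\pi/2$. Otherwise, the product is at most $\cos^{2S}(\pi/4)=2^{-S}$. Now apply (1). ∎

### 3.2 The network of a matrix

**Definition 4 (Network).** Let $M\in\mathbb Z^{m\times D}$ have no zero column, and let $S\ge m+\sum_{c,j}|M_{cj}|$. Put $\ell:=2S^4$ and $H:=2S^2$. The graph $(V,E)$ consists of three parts.

- The *spines* $\mathcal C_1,\dots,\mathcal C_m$ are directed cycles of length $\ell$. They share one vertex $o$ and are otherwise disjoint.
- For $j\in[D]$, consider the closed walk from $o$ that goes $M_{cj}$ times around $\mathcal C_c$ for $c=1,\dots,m$, backwards if $M_{cj}<0$. The *rim* $\mathcal R_j$ is a directed cycle of the same length on new vertices.
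- A *rung* leads from the $s$-th vertex of $\mathcal R_j$ to the $s$-th vertex of this walk, which we call its *foot*.

Since $\ell$ is even, the graph is bipartite and has no triangles. Each rim edge lies over a spine edge, and the two form a *square* together with two rungs. We orient each square along its rim edge. The rungs cancel when the squares are added, so that
$$
\sum_{\text{squares }\mathcal Q\text{ of rim }j}\mathcal Q=\mathcal R_j-\sum_cM_{cj}\,\mathcal C_c. \tag{2}
$$
With $k_0:=|V|$ and $n_0:=2H|E|$, the bound $|E|\le2\ell S$ yields
$$
S\le k_0\le|E|\le n_0\le16S^7. \tag{3}
$$

On the rims, we need Bernoulli sums that imitate a fractional shift.

**Definition 5 (Rim family).** Let $0\in I\subset[0,1]$. A *rim family with defect $\delta$* is a family $(F_t)_{t\in I}$ of Bernoulli sums of radius $S^2$ such that
$$
\cos^{2S}(\theta/2)\,\big|\hat F_t(\theta)-\mathrm e^{\mathrm it\theta}\hat F_0(\theta)\big|\le\delta\qquad\text{for all } t\in I,\ |\theta|\le\pi.
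$$

Two such families are constructed in Section 5. Let $x_0\in\mathbb Z^V$ have the entries $H\deg(a)$. We consider laws of
$$
X=x_0+\partial W
$$
with independent integer flows $W_e$, chosen in one of two ways.

- For $\alpha\in I^D$, the law $\mu_\alpha$ uses $W_e\sim B_0*F_{\alpha_j}$ on the rim $\mathcal R_j$, and $W_e\sim B_0$ on spines and rungs.
- For $t\in\mathbb R^E$, the law $\nu_t$ uses $W_e\sim B_{t_e}*F_0$ on rims, and $W_e\sim B_{t_e}$ on spines and rungs.

Note that $\nu_0=\mu_0$. For $\beta\in\mathbb R^m$, we write $\nu^\beta:=\nu_t$ with $t=\sum_c\beta_c\,\mathcal C_c$. By Lemma 2 i) and $\partial\mathcal C_c=0$, this law depends only on $\beta$ modulo one. For $\beta\in[0,1)^m$ we have $|W_e|\le H$, so $\nu^\beta$ is supported on histograms with total count $n_0$.

**Proposition 6 (Simulation).** *Let $(F_t)_{t\in I}$ be a rim family with defect $\delta$, and let $\alpha\in I^D$.*

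i) *The law $\mu_\alpha$ is an $(n_0,k_0)$-PMD, and each row of its matrix is supported on the endpoints of an edge.*

ii) *For every $\beta\in\mathbb R^m$,*
$$
\mathrm{TV}(\mu_\alpha,\nu^\beta)\le Cn_0\big(\delta+2^{-S}+\|M\alpha-\beta\|_{\mathbb T}\big).
$$

*Proof.* i) Each flow is a Bernoulli sum $W_e=-H+\sum_{i\le2H}\xi_i$. The edge $e=(a,b)$ contributes
$$
H(\mathbf u_a+\mathbf u_b)+W_e(\mathbf u_b-\mathbf u_a)=\sum_{i\le2H}\big((1-\xi_i)\mathbf u_a+\xi_i\mathbf u_b\big)
$$
to $X$. This corresponds to $2H$ rows supported on $\{a,b\}$.

ii) For $t\in I$, the laws $B_0*F_t$ and $B_t*F_0$ are supported in $[-H,H]$. Their Fourier transforms differ by at most $\delta+2\cdot4^{-S}$. Applying (1) on each rim edge, we pass from $\mu_\alpha$ to $\nu_t$ with $t=\sum_j\alpha_j\mathcal R_j$ at a cost of $Cn_0(\delta+4^{-S})$.

Next, we subtract $\alpha_j\mathcal Q$ from $t$ for each $j$ and each square $\mathcal Q$ of rim $j$, one square at a time. The four shifted binomials on a square contribute an independent summand to $X$. By Lemma 2 i), we may orient its edges cyclically, so Lemma 3 applies. There are at most $|E|$ squares, and the total cost is $Cn_02^{-S}$. By (2), we arrive at $\nu^{M\alpha}$.

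Finally, we replace $\beta$ by its representative modulo one closest to $M\alpha$ and apply Lemma 2 iii) on each spine edge. ∎

Sampling from $\nu^\beta$ requires $M$, $\beta$ and $F_0$, but no knowledge of $\alpha$.

## 4 Rigidity of proper hypotheses

We now show that a PMD close to $\nu^\beta$ contains an approximate solution of $M\alpha\equiv\beta$. Its matrix is arbitrary, and no structure is assumed. Subsection 4.1 treats inverse polynomial accuracy, and Subsection 4.2 reduces weak accuracy to this case.

### 4.1 Extracting a circulation

For a stochastic matrix $P$ and symbols $a\ne b$, we use the parameter moments
$$
\mathfrak m_{rs}(a,b):=\sum_ip_{ia}^r\,p_{ib}^s,
$$
see [9]. Given $\theta\in\mathbb R^V$, let $\phi\in[-\pi,\pi]^E$ be congruent to $\nabla\theta$ modulo $2\pi$. The Fourier transform of $\nu_t$ is a product over the edges, so Lemma 2 ii) gives
$$
\Big|\hat\nu^\beta(\theta)-\exp\Big(\mathrm i\sum_c\beta_c\langle\mathcal C_c,\phi\rangle\Big)\hat\nu_0(\theta)\Big|\le2|E|\,4^{-S}. \tag{4}
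$$

**Lemma 7.** *Let $a\neq b$.*

i) *If the $(a,b)$-marginals of two PMDs with $n_0$ rows have distance $\varepsilon$, then their moments $\mathfrak m_{rs}(a,b)$ with $1\le r+s\le4$ differ by at most $Cn_0^4\varepsilon$.*

ii) *The $(a,b)$-marginals of $\nu^\beta$ and $\nu_0$ have distance at most $Cn_0^22^{-S}$.*

*Proof.* i) For $Y\sim\mathrm{PMD}(P)$, we have
$$
\log\mathbb E\big[(1+x)^{Y_a}(1+y)^{Y_b}\big]=\sum_i\log(1+p_{ia}x+p_{ib}y).
$$
On the right, the coefficient of $x^ry^s$ is a fixed nonzero multiple of $\mathfrak m_{rs}(a,b)$. On the left, it is a fixed linear combination of products of moments $\mathbb E\binom{Y_a}{r'}\binom{Y_b}{s'}$ whose orders $r'+s'$ add up to $r+s$. Each such moment is at most $n_0^{r'+s'}$, and it differs between the two PMDs by at most $n_0^{r'+s'}\varepsilon$.

ii) Let $\theta$ be supported on $\{a,b\}$. Each spine then has at most four edges with $\phi_e\ne0$, and $\langle\mathcal C_c,\phi\rangle\in2\pi\mathbb Z$. If all $|\phi_e|<\pi/2$, the phase in (4) vanishes. Otherwise, $|\hat\nu_0(\theta)|\le2^{-S}$. The claim follows from (1) with $(n_0+1)^2$ points. ∎

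The polynomials
$$
f(p):=4p^2(1-p),\qquad g(p):=p(1-p)(2p-1)^2
$$
satisfy
$$
\|p-f(p)\|_{\mathbb T}\le10\,g(p),\qquad p\in[0,1]. \tag{5}
$$
Indeed, $y:=p-f(p)=p(2p-1)^2$ lies in $[0,1]$. We have $1-y=(1-p)(1+4p^2)\le5(1-p)$ and $\|y\|_{\mathbb T}\le2y(1-y)$. Let $\tau$ denote the sum of $g$ over the Bernoulli parameters of $F_0$.

**Proposition 8 (Extraction).** *Let $S$ be larger than an absolute constant. Given the network, the mean of $F_0$ and a rational stochastic matrix $P$, one can compute in polynomial time a vector $\alpha'\in\mathbb R^D$ with the following property. If $\mathrm{TV}(\mathrm{PMD}(P),\nu^\beta)\le n_0^{-24}$, then*
$$
\|M\alpha'-\beta\|_{\mathbb T}\le C/S\qquad\text{and}\qquad\|\alpha'\|_{\mathbb T}\le20\tau+C/S. \tag{6}
$$

*Proof.* 1. We first round $P$ to the graph. The two laws overlap, so $P$ has $n_0$ rows. By Lemma 7 ii) and (3), all pair marginals of $\mathrm{PMD}(P)$ are within $Cn_0^{-24}$ of those of $\nu_0$. For non-adjacent $a\ne b$, the matrix of $\nu_0$ has $\mathfrak m_{11}(a,b)=0$. Lemma 7 i) thus gives $p_{ia}p_{ib}\le Cn_0^{-20}$ for every row $i$.

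In each row, we keep the two largest entries if their vertices are adjacent, and only the largest entry otherwise. The remaining mass is moved to the largest entry. Among any three vertices, two are non-adjacent. Hence every removed entry is at most $Cn_0^{-10}$, and the resulting PMD $\rho$ satisfies
$$
\mathrm{TV}(\rho,\nu^\beta)\le Cn_0^{-8}. \tag{7}
$$
By Lemma 7, the parameter moments $\mathfrak m'_{rs}$ of $\rho$ and $\mathfrak m_{rs}$ of $\nu_0$ differ by at most $Cn_0^{-4}$ for $r+s\le4$. This includes the means of the coordinates.

Let $W'_e$ count the rows of the rounded matrix with support $e$ that choose the head of $e$. Then $\rho$ is the law of $Y=y_0+\partial W'$ for an integer vector $y_0$, and the $W'_e$ are independent. Let $X=x_0+\partial W$ have law $\nu_0$, and put
$$
z:=\mathbb EW'-\mathbb EW\in\mathbb R^E.
$$
The algorithm returns as $\alpha'_j$ the value of $z$ on the first edge of $\mathcal R_j$.

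2. We show that, modulo one, $z$ is almost a circulation on the rims. Let $e=(a,b)$. Summing (5) over the Bernoulli parameters of $W'_e$ gives
$$
\big\|\mathbb EW'_e-4\mathfrak m'_{12}(a,b)\big\|_{\mathbb T}\le10\big(\mathfrak m'_{11}(a,b)-4\mathfrak m'_{22}(a,b)\big).
$$
The same inequality holds for $W_e$ and $\mathfrak m_{rs}$. Since $g$ vanishes at $0$, $1/2$ and $1$, the quantity $\mathfrak m_{11}-4\mathfrak m_{22}$ equals $\tau$ on rim edges and zero elsewhere. Therefore
$$
\|z_e\|_{\mathbb T}\le Cn_0^{-4}\ \text{ on spines and rungs},\qquad\|z_e\|_{\mathbb T}\le20\tau+Cn_0^{-4}\ \text{ on rims}. \tag{8}
$$
This proves the second bound in (6).

From $\partial z=\mathbb EY-\mathbb EX+x_0-y_0$, we get $\|\partial z\|_{\mathbb T}\le Cn_0^{-4}$. A rim vertex meets two consecutive rim edges and one rung. By (8), the values of $z$ on these two rim edges agree modulo one up to $Cn_0^{-4}$. Consequently,
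$$
\|z_e-\alpha'_j\|_{\mathbb T}\le Cn_0^{-3}\qquad\text{for all edges } e\text{ of }\mathcal R_j. \tag{9}
$$

3. It remains to identify the circulation around a spine $\mathcal C_c$. We use a slowly turning phase, analogous to the twist operator of [15]. Put $\vartheta_a:=s/\ell$ if $a$ or its foot is the $s$-th vertex of $\mathcal C_c$, where $0\le s<\ell$ and $o$ has index zero. Put $\vartheta_a:=0$ otherwise.

Let $\sigma_e=1$ on $\mathcal C_c$, let $\sigma_e=\pm1$ on rim edges over $\mathcal C_c$ according to their direction, and let $\sigma_e=0$ elsewhere. Let $\omega\in\mathbb Z^E$ be the restriction of $\sigma$ to the last edge of $\mathcal C_c$ and the rim edges over it. Then $\nabla\vartheta=\sigma/\ell-\omega$. Since $\langle\omega,W'\rangle$ is an integer,
$$
\langle\vartheta,Y\rangle\equiv\langle\vartheta,\mathbb EY\rangle+\langle\omega,\mathbb EW'\rangle+\tfrac1\ell\langle\sigma,W'-\mathbb EW'\rangle\pmod1.
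$$
At most $\ell S$ entries of $\sigma$ are nonzero, and $\operatorname{Var}W'_e=\mathfrak m'_{11}(e)\le H$. The last term is therefore centered with variance at most $SH/\ell=1/S$. For centered $U$ we have $|\mathbb E\mathrm e^{\mathrm iU}-1|\le\frac12\mathbb EU^2$, so that
$$
\big|\hat\rho(2\pi\vartheta)-\exp\big(2\pi\mathrm i(\langle\vartheta,\mathbb EY\rangle+\langle\omega,\mathbb EW'\rangle)\big)\big|\le C/S.
$$
The same holds for $\nu_0$, $X$ and $W$.

For $\theta=2\pi\vartheta$, we have $\phi=2\pi\sigma/\ell$. Hence (4) and (7) give
$$
\big|\hat\rho(2\pi\vartheta)-\mathrm e^{2\pi\mathrm i\beta_c}\,\hat\nu_0(2\pi\vartheta)\big|\le C/S.
$$
Together with $|\langle\vartheta,\mathbb EY-\mathbb EX\rangle|\le Cn_0^{-3}$, this yields $\|\langle\omega,z\rangle-\beta_c\|_{\mathbb T}\le C/S$.

The entries of $\omega$ on $\mathcal R_j$ sum to $M_{cj}$, and $\|\omega\|_1\le S$. By (8) and (9), we obtain $\|\langle\omega,z\rangle-(M\alpha')_c\|_{\mathbb T}\le CSn_0^{-3}$. This proves the first bound in (6). ∎

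### 4.2 Amplification

We now take $T$ independent copies of the network on disjoint blocks of symbols. For a stochastic matrix $P$ with $Tk_0$ columns and $t\in[T]$, define $P^{(t)}$ as follows. We keep the rows that have mass greater than $1/2$ on block $t$, restrict them to this block, and normalize them.

**Lemma 9.** *Let $\mu$ be any law on histograms in $\mathbb N_0^{k_0}$ with total count $n_0$, and let $0<\varepsilon\le1/4$. Suppose that a mixture $\rho$ of $\mathrm{PMD}(P_1),\dots,\mathrm{PMD}(P_L)$ satisfies*
$$
\mathrm{TV}(\rho,\mu^{\otimes T})<1-(L+1)\exp\big(-T\varepsilon^2/(8n_0)\big).
$$
*Then $\mathrm{TV}(\mathrm{PMD}(P_l^{(t)}),\mu)\le3\varepsilon$ for some $l$ and $t$.*

*Proof.* Suppose first that every block marginal of every component has distance greater than $\varepsilon$ from $\mu$. Choose sets $A_{lt}$ whose probability under the $t$-th marginal of $\mathrm{PMD}(P_l)$ exceeds $\mu(A_{lt})+\varepsilon$. Put
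$$
U_l(x):=\sum_{t=1}^T\big(\mathbf 1\{x^{(t)}\in A_{lt}\}-\mu(A_{lt})\big).
$$
Let $\mathcal E$ be the event that the total count is $Tn_0$ and that $U_l\le T\varepsilon/2$ for all $l$. Hoeffding's inequality gives $\mu^{\otimes T}(\mathcal E)\ge1-L\exp(-T\varepsilon^2/2)$.

If $P_l$ does not have $Tn_0$ rows, then $\mathcal E$ has probability zero under $\mathrm{PMD}(P_l)$. Otherwise, $U_l$ has mean greater than $T\varepsilon$ and changes by at most $2$ when the outcome of one row changes. McDiarmid's inequality then bounds the probability of $\mathcal E$ by $\exp(-T\varepsilon^2/(8n_0))$. The same bound holds for $\rho(\mathcal E)$, which contradicts the assumption.

Hence some block marginal of some component is within $\varepsilon$ of $\mu$. Let $w_i$ be the mass of row $i$ on this block. The total count $N'$ of the block equals $n_0$ with probability at least $1-\varepsilon$, so
$$
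1-2\varepsilon\le|\mathbb E(-1)^{N'}|=\prod_i|1-2w_i|\le\exp\Big(-2\sum_i\min(w_i,1-w_i)\Big).
$$
It follows that $\sum_i\min(w_i,1-w_i)\le2\varepsilon$. This sum bounds the distance between the marginal and $\mathrm{PMD}(P_l^{(t)})$. ∎

## 5 Hardness results

Subsection 5.1 turns a learner into a solver for linear systems modulo one. We apply it to an NP-hard problem in Subsection 5.2 and to learning with errors in Subsection 5.3.

### 5.1 The reduction

Fix $\gamma\in(0,1)$ and set
$$
\lambda:=\lceil400/\gamma\rceil,\qquad T:=S^\lambda,\qquad k:=Tk_0,\qquad n:=Tn_0,\qquad\varepsilon:=n_0^{-24}/3.
$$
By (3), we have $S^\lambda\le k\le16S^{\lambda+7}$. Thus $k^{1-\gamma}\le16S^{\lambda-393}$, whereas $T\varepsilon^2/(8n_0)\ge S^{\lambda-343}/C$. For large $S$, this gives
$$
n\le k^{1+\gamma}\qquad\text{and}\qquad T\varepsilon^2/(8n_0)\ge3k^{1-\gamma}. \tag{10}
$$

For both rim families below, $F_0$ has a known rational mean and efficiently computable parameters. For rational $\beta$, the law $\nu^\beta$ can then be sampled in polynomial time up to an error of $2^{-S}$.

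**Proposition 10.** *Suppose that a $\gamma$-weak proper learner runs in time $N=N(k)\le\exp(k^{1-\gamma})$. Let $(F_t)_{t\in I}$ be a rim family as above with defect $\delta$, where $Nk^2(\delta+2^{-S})\to0$ as $S\to\infty$. Then a randomized algorithm maps $(M,\beta)$ to a list of vectors $\alpha'$, in time polynomial in $N$, $S$ and the length of $\beta$, such that the following holds. If some $\alpha\in I^D$ satisfies $\|M\alpha-\beta\|_{\mathbb T}\le\delta$, then with probability at least $2/3-o(1)$ a vector in the list satisfies (6).*

*Proof.* We run the learner for at most $N$ steps on samples from $(\nu^\beta)^{\otimes T}$. For each returned matrix $P_l$ and each $t\in[T]$, we apply Proposition 8 to $P_l^{(t)}$.

Suppose that $\alpha$ exists. By Proposition 6 i) and (10), the law $\mu_\alpha^{\otimes T}$ is admissible in Definition 1. By Proposition 6 ii), our samples are jointly within $CNn(\delta+2^{-S})=o(1)$ of samples from $\mu_\alpha^{\otimes T}$. The learner therefore succeeds for this law with probability at least $2/3-o(1)$.

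It returns $L\le N$ matrices. By (10) and Lemma 9, some $\mathrm{PMD}(P_l^{(t)})$ is close to $\mu_\alpha$. We may apply the lemma with $\varepsilon/2$ in place of $\varepsilon$, since (10) also holds for $\varepsilon/2$ when $S$ is large. The distance to $\mu_\alpha$ is then at most $n_0^{-24}/2$. Moreover,
$$
\mathrm{TV}(\mu_\alpha,\nu^\beta)\le Cn_0k^{-2}\le n_0^{-24}/2.
$$
Proposition 8 now gives (6). ∎

### 5.2 NP-hardness

Our first rim family has two members. It rests on cumulant matching, a standard device for Bernoulli sums, see [8].

**Lemma 11.** *For every $r\ge1$, there are an integer $Q\ge2$ and a constant $C_r$ with the following property. For all $S\ge\max(r,2)$, there is a rim family with $I=\{0,1/Q\}$, defect $C_rS^{-(r+1)/2}$ and $\tau\le10^{-3}$. The law $F_0$ has rational parameters and does not depend on $S$.*

*Proof.* Choose distinct rationals $q_1,\dots,q_r\in(0,1)$ so close to $1/2$ that $\sum_lg(q_l)\le10^{-3}$. Let $F_0$ be the law of the sum of independent Bernoulli variables with these parameters.

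The cumulants of a Bernoulli variable satisfy $\kappa_1(p)=p$ and $\kappa_{j+1}=p(1-p)\kappa_j'$. Hence $\kappa_j$ is a polynomial of degree exactly $j$. The Jacobian determinant of
$$
(p_1,\dots,p_r)\mapsto\Big(\sum_l\kappa_j(p_l)\Big)_{j=1}^r
$$
is therefore a nonzero multiple of the Vandermonde determinant. By the inverse function theorem, for a large integer $Q$ there are parameters in $(0,1)^r$ that increase the first cumulant by $1/Q$ and preserve the cumulants of orders $2,\dots,r$. They define $F_{1/Q}$. After padding with parameters $0$ and $1$, both laws have radius $S^2$.

The entire function $\hat F_{1/Q}(\theta)-\mathrm e^{\mathrm i\theta/Q}\hat F_0(\theta)$ vanishes to order $r+1$ at zero, so it is $O_r(|\theta|^{r+1})$ on $[-\pi,\pi]$. The bound on the defect follows from $\cos^{2S}(\theta/2)\le\mathrm e^{-S\theta^2/4}$. ∎

We reduce from the following problem. Its hardness is a variant of known results on short integer solutions [1, 11]. A proof of the precise form we need is given in Appendix A.

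**Lemma 12.** *Fix $G\ge1$. Consider integer systems $Ax=y$ in which each row of $A$ has $\ell^1$-norm at most $3$ and $y$ has entries in $\{0,1\}$. It is NP-hard to distinguish systems with a solution in $\{0,1\}^D$ from systems without an integer solution in $[-G,G]^D$.*

**Theorem 13.** *Let $\gamma\in(0,1)$. If a $\gamma$-weak proper learner runs in time polynomial in $n$ and $k$, then NP = RP.*

*Proof.* Since $n\le k^2$, we may assume that the running time is $N=k^{c_0}$ for an integer $c_0$. Take the rim family of Lemma 11 with $r:=2(\lambda+7)(c_0+2)$. Then $Nk^2(\delta+2^{-S})\to0$, and $Q$ is a constant.

Given a system as in Lemma 12 with $G:=Q$, put
$$
M:=\begin{pmatrix}A\\ Q\,\mathrm{Id}_D\end{pmatrix},\qquad\beta:=\begin{pmatrix}y/Q\\0\end{pmatrix},\qquad S:=m+\sum_{c,j}|M_{cj}|.
$$
We run the algorithm of Proposition 10. Each $\alpha'$ in the list is reduced modulo one to $[-1/2,1/2]^D$, and $Q\alpha'$ is rounded to a nearest integer vector $x$. We accept if one of these vectors satisfies $Ax=y$ and $\|x\|_\infty\le Q$. A negative instance is never accepted.

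Suppose that $x^*\in\{0,1\}^D$ solves the system. Then $\alpha:=x^*/Q$ lies in $I^D$ and satisfies $M\alpha\equiv\beta\pmod1$. With probability at least $2/3-o(1)$, some $\alpha'$ satisfies (6).

For this $\alpha'$, the lower block of $M$ gives $\|Q\alpha'-x\|_\infty\le C/S$. The upper block then gives $\|(Ax-y)/Q\|_{\mathbb T}\le C/S$, so $Ax\equiv y\pmod Q$ for large $S$. The second bound in (6) gives $\|x\|_\infty\le Q/50+o(1)$, and hence
$$
\|Ax-y\|_\infty\le3Q/50+1+o(1)<Q.
$$
Thus $Ax=y$, and we accept. Instances with bounded $S$ are solved by exhaustive search. ∎

The result extends to two related problems. The second was studied in [4] from the point of view of sample size, and it involves no hypothesis representation.

**Corollary 14.** *Let $\gamma\in(0,1)$. Unless NP $\subseteq$ BPP, neither of the following tasks can be solved with probability $3/4$ in time polynomial in $n$ and $k$.*

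i) *Given $(nk)^2$ samples from an $(n,k)$-PMD, find a stochastic $n\times k$ matrix whose average log-likelihood is within $k^{1-\gamma}$ of the maximum.*

ii) *Given samples from a law on histograms with total count $n$, decide whether it is a PMD or has distance greater than $1-\exp(-k^{1-\gamma})$ from every PMD.*

*Proof.* i) Let $\mu$ be the true law, $N:=(nk)^2$ and $\Delta:=k^{1-\gamma}+1$. Round the entries of the returned matrix up to multiples of $1/(nk)$ and normalize the rows. This lowers each probability by at most the factor $(1+1/n)^n\le\mathrm e$. The resulting PMD $\rho$ therefore satisfies
$$
\prod_{i\le N}\rho(x_i)/\mu(x_i)\ge\mathrm e^{-N\Delta}.
$$
There are at most $(nk+1)^{nk}$ possible laws $\rho$. For a fixed $\rho$ with $\sum_x\sqrt{\rho(x)\mu(x)}\le\mathrm e^{-\Delta}$, the displayed event has probability at most $\mathrm e^{-N\Delta/2}$, by Markov's inequality for the square root of the product. By a union bound, with probability $1-o(1)$ no such $\rho$ occurs. In that case,
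$$
1-\mathrm{TV}(\rho,\mu)\ge\tfrac12\Big(\sum_x\sqrt{\rho(x)\mu(x)}\Big)^2\ge\tfrac12\mathrm e^{-2\Delta}.
$$
We obtain a $\gamma/2$-weak proper learner, and Theorem 13 applies.

ii) We run the tester on $(\nu^\beta)^{\otimes T}$ from the proof of Theorem 13, with $r$ chosen according to its running time. For a positive instance, the samples are jointly within $o(1)$ of samples from a PMD. For a negative instance, no PMD is within distance $1-\exp(-k^{1-\gamma})$ of this law. Otherwise, Lemma 9 with $\mu=\nu^\beta$, Proposition 8 and the rounding above would produce an integer solution in $[-Q,Q]^D$. ∎

### 5.3 A stretched exponential bound

A stronger lower bound needs a rim family with exponentially small defect. We use the representation of the discrete Gaussian by Bernoulli variables, see Kemp [14].

**Lemma 15.** *There is a rim family with $I=[0,1]$ and defect $CS\mathrm e^{-S}$ in which $F_0$ has mean zero.*

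*Proof.* For $i\ge1$, let $\xi_i^\pm$ be independent Bernoulli variables with odds $\exp((\pm t-i+\frac12)/S)$. Let $F_t$ be the law of $\sum_{i\le S^2}(\xi_i^+-\xi_i^-)$. This is a Bernoulli sum of radius $S^2$, and $F_0$ is symmetric. The sum differs from the infinite sum with probability at most $CS\mathrm e^{-S}$.

Jacobi's triple product identity reads
$$
\prod_{i\ge1}(1-x^{2i})(1+x^{2i-1}y)(1+x^{2i-1}/y)=\sum_{j\in\mathbb Z}x^{j^2}y^j.
$$
With $x=\mathrm e^{-1/(2S)}$, it shows that the infinite sum has probabilities proportional to $\exp(-(j-t)^2/(2S))$. By Poisson summation, its Fourier transform is proportional to
$$
\sum_{l\in\mathbb Z}\exp\big(\mathrm it(\theta+2\pi l)-S(\theta+2\pi l)^2/2\big).
$$
It therefore equals $\exp(\mathrm it\theta-S\theta^2/2)+O(\mathrm e^{-S})$ on $[-\pi,\pi]$, uniformly in $t$. ∎

We use the following subexponential form of Regev's learning with errors assumption [19].

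**Assumption 16 (Learning with errors).** There are $\kappa\in(0,1)$ and error laws $\chi_d$ on $\mathbb Z\cap[-d^2,d^2]$ such that the following holds for $q:=2^{\lceil d^\kappa\rceil}$ and $m:=d^3$. Let $A\in\mathbb Z_q^{m\times d}$ and $s\in\mathbb Z_q^d$ be uniform, and let $\eta\sim\chi_d^{\otimes m}$. No algorithm with running time $2^{d^\kappa}$ distinguishes $(A,As+\eta)$ from a uniform pair with constant advantage.

**Theorem 17.** *Under Assumption 16, for every $\gamma\in(0,1)$ there is $c_1>0$ such that no $\gamma$-weak proper learner runs in time $\exp(k^{c_1})$.*

*Proof.* Given $(A,y)$, let $M_{c,(j,i)}$ be the binary digit of $A_{cj}$ with weight $2^i$, and delete zero columns. Then $M$ has $D\le d^2$ columns. Put $\beta:=y/q$ and $S:=d^6$, and use the rim family of Lemma 15 with $\delta:=d^2/q$.

For sufficiently small $c_1$, the time $N=\exp(k^{c_1})$ is at most $\exp(d^{\kappa/2})$ and meets the conditions of Proposition 10. We accept if some $\alpha'$ in the list satisfies $\|M\alpha'-\beta\|_{\mathbb T}\le1/8$. For large $d$, this takes time less than $2^{d^\kappa}$.

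If $y=As+\eta$, then the vector $\alpha_{(j,i)}:=2^is_j/q\bmod1$ satisfies $\|M\alpha-\beta\|_{\mathbb T}\le\delta$. We therefore accept with probability at least $2/3-o(1)$.

Now let $y$ be uniform. If we accept, then rounding $\alpha'$ to multiples of $1/(16D)$ gives a point $\alpha''$ with $\|M\alpha''-\beta\|_{\mathbb T}\le5/32$. There are $(16D)^D$ grid points modulo one. Each satisfies this bound with probability at most $(5/16+1/q)^m\le2^{-d^3}$. Hence we accept with probability $o(1)$, contradicting the assumption. ∎

**Remark 18 (Improper learners).** For a known network and rim family, our hard distributions are easy to learn improperly. Step 3 of the proof of Proposition 8 shows that $|\hat\nu_0(2\pi\vartheta)|\ge1-C/S$. By (4), each $\beta_c$ can therefore be estimated from one empirical Fourier coefficient. The sampler for $(\nu^\beta)^{\otimes T}$ with the estimated $\beta$ is an accurate hypothesis by Proposition 6. On these distributions, proper and improper learning thus have different complexity unless NP = RP.

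## 6 Conclusion and outlook

Poisson multinomial distributions can be learned from polynomially many samples, and their likelihood can be approximated in polynomial time. We have shown that fitting one is nevertheless NP-hard under randomized reductions, even for well-specified data and an exponentially small overlap with the target. The difficulty comes from circulations that a sampler may route freely, while a PMD can carry them only on certain edges.

Our results do not decide the question of [5] for unrestricted hypotheses, and Remark 18 shows that the present construction cannot do so. They do show that, unless NP = RP, a polynomial-time learner must use hypotheses other than explicit mixtures of PMDs. Sums that include shifted binomials are one candidate. A second open case is proper learning in time $\mathrm{poly}(1/\varepsilon)$ for fixed $k$, since our reductions need a growing alphabet.

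## A Proof of Lemma 12

A label cover instance consists of a bipartite graph, a finite alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $(u,v)$. A labeling satisfies the edge if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The PCP theorem [2] and parallel repetition [18] give the following. For every $\varsigma>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from instances where no labeling satisfies more than a fraction $\varsigma$ of the edges. We take $\varsigma<1/G$ and use a long code argument in the manner of [3].

Introduce a variable $x_{u,U}$ for each vertex $u$ and each $U\subseteq\Sigma$. Impose the equations
$$
x_{u,U\cup U'}=x_{u,U}+x_{u,U'},\qquad x_{u,\Sigma}=1,\qquad x_{v,\{j\}}=x_{u,\pi_{uv}^{-1}(j)}.
$$
The first two range over all vertices $u$ and all disjoint $U,U'\subseteq\Sigma$. The third ranges over all edges $(u,v)$ and all $j\in\Sigma$. The system has polynomial size and the required form. A satisfying labeling gives a solution in $\{0,1\}$ by setting $x_{u,U}=1$ exactly if the label of $u$ lies in $U$.

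Conversely, let $x$ be an integer solution in $[-G,G]$. Additivity gives $x_{u,U}=\sum_{i\in U}x_{u,\{i\}}$. The set
$$
\Sigma_u:=\{i\in\Sigma:x_{u,\{i\}}>0\}
$$
is nonempty because $x_{u,\Sigma}=1$, and $|\Sigma_u|\le x_{u,\Sigma_u}\le G$. If $(u,v)$ is an edge and $j\in\Sigma_v$, the third equation shows that $\pi_{uv}^{-1}(j)$ meets $\Sigma_u$. Choosing each label independently and uniformly from $\Sigma_u$ thus satisfies every edge with probability at least $1/G>\varsigma$. Hence a negative label cover instance admits no such solution. ∎

## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[3] P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.* 46, 2017.

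[4] C. Canonne, I. Diakonikolas, A. Stewart. Testing for families of distributions via the Fourier transform. *NeurIPS*, 2018.

[5] C. Daskalakis, A. De, G. Kamath, C. Tzamos. A size-free CLT for Poisson multinomials and its applications. *STOC*, 2016. arXiv:1511.03641.

[6] C. Daskalakis, I. Diakonikolas, R. Servedio. Learning Poisson binomial distributions. *STOC*, 2012. arXiv:1107.2702.

[7] C. Daskalakis, G. Kamath, C. Tzamos. On the structure, covering, and learning of Poisson multinomial distributions. *FOCS*, 2015. arXiv:1504.08363.

[8] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Relat. Fields* 162, 2015.

[9] I. Diakonikolas, D. Kane, A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*, 2016. arXiv:1511.03592.

[10] I. Diakonikolas, D. Kane, A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016. arXiv:1511.04066.

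[11] I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. *Theoret. Comput. Sci.* 285, 2002.

[12] E. Grigorescu, B. Juba, K. Wimmer, N. Xie. Hardness of maximum likelihood learning of DPPs. *COLT*, 2022.

[13] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[14] A. W. Kemp. Characterizations of a discrete normal distribution. *J. Statist. Plann. Inference* 63, 1997.

[15] E. Lieb, T. Schultz, D. Mattis. Two soluble models of an antiferromagnetic chain. *Ann. Physics* 16, 1961.

[16] Z. Lin, Y. Wang, Y. Hong. The computing of the Poisson multinomial distribution and applications in ecological inference and machine learning. *Comput. Statist.* 38, 2023.

[17] *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

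[19] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[20] C. Tosh, S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *J. Mach. Learn. Res.* 18, 2018.
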